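\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Narrow Moser Flow: The Minimal Width of\\ Divergence-based Generative Models on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moser Flow writes a density on an $n$-dimensional submanifold of $\R^d$ as a source density minus the divergence of a neural vector field. Rozen et al.\ proved that this model approximates every positive continuous density uniformly, with no bound on the width of the network. We determine how narrow the network can be. For every $n\ge3$ and every smooth non-affine activation, the smallest width that is universal on all closed connected $n$-dimensional submanifolds is exactly $\lfloor 4n/3\rfloor+1$. For Softplus networks it is $3$ on curves, and $3$ or $4$ on surfaces. When the error is measured in total variation or Kullback--Leibler divergence, width $n+2$ suffices and width $n$ does not. None of these widths depends on $d$. They are in general too small for the network to embed the manifold, so the results cannot be obtained from a universal approximation theorem for functions. We prove them by approximately solving the divergence equation within the class of diffeomorphisms.
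\end{abstract}

\section{Introduction}

Continuous normalizing flows generate data by moving a source distribution along a learned vector field (Chen et al., 2018), and they extend naturally to data on manifolds (Mathieu and Nickel, 2020). Moser Flow (MF), due to Rozen, Grover, Nickel and Lipman (2021), is a flow of this kind whose density is explicit: it differs from the source by the divergence of a multi-layer perceptron (MLP) projected to the manifold. Their main theorem (Theorem 3 there) says that MF approximates every positive continuous density uniformly, on every orientable closed connected submanifold $M\subset\R^d$.

Their proof chooses one solution of the divergence equation and approximates it in $C^1$ by a wide network. The theory of deep narrow networks suggests that bounded width should suffice. For uniform approximation of maps $\R^d\to\R^d$ it gives widths of about $2d$ (Kidger and Lyons, 2020; Hwang, 2025a; Yang et al., 2025). One can try to replace $d$ by $n=\dim M$ using Whitney's theorem, but function approximation meets a barrier at $2n$. A network that is $C^1$-close to the inclusion of $M$ must embed $M$ in its first hidden layer, and $\mathbb{RP}^n$ does not embed in $\R^{2n-1}$ when $n$ is a power of two (Milnor and Stasheff, 1974, \S11).

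We show that MF is universal well below this barrier, and we find the exact threshold. For $n\ge3$, width $\lfloor4n/3\rfloor+1$ suffices on every closed connected submanifold, orientable or not, and the target may vanish. Conversely, every such manifold has an embedding on which no network with fewer neurons in its first layer is universal, however large its other layers are. If the error is measured in total variation or Kullback--Leibler (KL) divergence, width $n+2$ is already enough.

The constant $4/3$ has a geometric origin. A first layer of width $m$ projects $M$ to $\R^m$, where sheets of $M$ may cross. At a crossing the network has a single Jacobian, but each sheet takes the trace of that Jacobian over its own tangent space. We show that two or three such traces can be controlled independently, while four can satisfy a linear relation. Four sheets generically avoid a common point precisely when $m>4n/3$. A second difficulty is that a width-$m$ network on $\R^m$ with a monotone activation can only produce limits of injective maps. We overcome it using the non-uniqueness of solutions of the divergence equation.

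\section{Preliminaries}

\textbf{Submanifolds.} Throughout, $M\subset\R^d$ is a smooth, connected, closed (compact and boundaryless) submanifold of dimension $n$, with $1\le n<d$. Smooth means $C^\infty$. The gradient, divergence, Laplacian and integral on $M$ are those of the induced metric, and none of them needs an orientation. We write $P_x$ for the orthogonal projection onto $T_xM$, and $\mathcal H^k$ for Hausdorff measure.

\textbf{Networks.} An MLP of width $m$ with activation $\sigma$ is a map $W_k\circ\sigma\circ\dots\circ\sigma\circ W_0$, where $k\ge1$, the $W_i$ are affine, $\sigma$ acts coordinatewise, and every hidden layer has at most $m$ neurons. Depth and weights are unrestricted. Unless we say otherwise, $\sigma:\R\to\R$ is any smooth non-affine function. This includes Softplus, the activation of Rozen et al.

\textbf{Moser Flow.} Fix a continuous source probability density $\nu>0$ on $M$. An MLP $v:\R^d\to\R^d$ defines
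\begin{equation}\label{e:model}
\bar\mu=\nu-\dv u,\qquad u(x)=P_xv(x),\quad x\in M.
\end{equation}
This is the model of Rozen et al., written intrinsically by means of their Lemma 2. It always has integral one. If $\bar\mu>0$ and $\nu$ is $C^1$, the flow of $u/((1-t)\nu+t\bar\mu)$ carries $\nu$ to $\bar\mu$ (Moser, 1965; Dacorogna and Moser, 1990).

\textbf{Example: the round sphere.} Let $M=S^n\subset\R^{n+1}$, and extend a tangent field $u$ to a compactly supported field on $\R^{n+1}$. Since $P_xx=0$, the map $x\mapsto u(x)+\Lambda x$ gives the same density as $u$, and for large $\Lambda$ it is a diffeomorphism. By Lemma \ref{l:net} below, width $n+1$ is therefore universal on the sphere. Most of this paper constructs a substitute for the term $\Lambda x$ on a general manifold.

\section{Narrow Moser Flow}

We first reduce the problem to a question about diffeomorphisms of $\R^m$. We then treat separately the set where the projected manifold crosses itself, and the rest of the manifold. Proofs are in the supplementary material.

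\subsection{From networks to diffeomorphisms}

\begin{lemma}\label{l:net}
Let $m\ge2$. On every compact set, every smooth diffeomorphism of $\R^m$ is a $C^1$-limit of MLPs of width $m$.
\end{lemma}

Results of this type are known (see Section \ref{s:related}); we include a proof to cover our activations and norm.

Fix $A\in\R^{m\times d}$, and put
\[
a=A|_M,\qquad \Pi_x=P_xA^T,\qquad S_x=AP_xA^T.
\]
Thus $\Pi_x:\R^m\to T_xM$ is the adjoint of $da_x$, and $S_x$ is positive semidefinite with kernel $da(T_xM)^\perp$. For smooth $g:M\to\R^m$ define $Lg=\dv(\Pi g)=\dv(\sum_jg_j\nabla a_j)$. Let
\[
\cG=\{G\circ a:\ G\text{ is a smooth diffeomorphism of }\R^m\}.
\]
For $g=G\circ a$ the chain rule gives
\begin{equation}\label{e:L}
Lg(x)=\tr\big(S_x\,DG(a(x))\big)+\ip{\Delta a(x),G(a(x))}.
\end{equation}
If $N$ is an MLP of width $m$, so is $v(x)=A^TN(Ax)$, and its density is $\nu-L(N\circ a)$. Lemma \ref{l:net} and \eqref{e:L} therefore imply:

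\begin{corollary}\label{c:reduce}
If $m\ge2$ and $g\in\cG$, then $\nu-Lg$ is a uniform limit of functions \eqref{e:model} of width $m$.
\end{corollary}

\subsection{Solving the divergence equation away from the crossings}

For the rest of this section, assume $n\ge2$ and $q:=m-n\ge2$. Let $\Sigma^j=\{x:\dim\ker da_x=j\}$ and $\Sigma=\bigcup_{j\ge1}\Sigma^j$. The \emph{crossing set} is
\[
K=\Sigma\cup\{x\in M:\ a(x)=a(x')\text{ for some }x'\ne x\}.
\]
It is compact, because an immersion is locally injective. The map $a$ embeds $M\setminus K$ properly in $\R^m\setminus a(K)$.

The linear maps $A\mapsto A|_{T_xM}$ and $A\mapsto A(x-x')$, for $x\neq x'$, are onto. By parametric transversality, for almost every $A$ each $\Sigma^j$ is a submanifold of codimension $j(q+j)$, and the pairs $x\ne x'$ with $a(x)=a(x')$ form a manifold of dimension $n-q$. These manifolds may be empty. We call such an $A$ \emph{generic}. For generic $A$, the set $K$ has Hausdorff dimension at most $n-2$.

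Our main tool says that the only obstruction to solving $Lg\approx f$ in $\cG$ lies on $K$.

\begin{proposition}\label{p:extend}
Let $A$ be generic, and let $f\in C^\infty(M)$ have integral zero. If some $g\in\cG$ satisfies $|Lg-f|<\eps$ on $K$, then some $g'\in\cG$ satisfies $|Lg'-f|<2\eps$ on $M$.
\end{proposition}

The proof freezes one coordinate of $g$ and treats it as time. The required correction is split into local pieces, each of which can be applied with any amplitude without creating new crossings. The pieces are then applied in rapid alternation, so that their effects add while no two are active at the same time.

\subsection{Solving the divergence equation on the crossings}

Above the threshold $4n/3$, all values on $K$ can be approximated.

\begin{proposition}\label{p:cross}
Suppose in addition that $m>4n/3$. For almost every $A$, every $f\in C^\infty(M)$ and every $\eps>0$, there is $g\in\cG$ with $|Lg-f|<\eps$ on $K$.
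\end{proposition}

Below the threshold this can fail, but the sign can still be prescribed.

\begin{proposition}\label{p:sign}
For every generic $A$ there is $g\in\cG$ with $Lg>0$ on $K$.
\end{proposition}

\section{Minimal width over Euclidean submanifolds}

We return to arbitrary $n\ge1$ and set
\[
m_n=\max\{n+2,\ \lfloor4n/3\rfloor+1\}.
\]
Thus $m_1=3$, $m_2=4$, and $m_n=\lfloor4n/3\rfloor+1$ for all $n\ge3$.

\begin{theorem}[Universality]\label{t:upper}
Let $M\subset\R^d$ be a smooth closed connected $n$-dimensional submanifold, and let $\sigma$ be smooth and non-affine. Let $\nu>0$ and $\mu\ge0$ be continuous probability densities on $M$, and let $0<\eps<1$.
\begin{enumerate}
\item[(i)] There is an MLP of width $m_n$ for which $\bar\mu>0$ and $\max_M|\bar\mu-\mu|<\eps$.
\item[(ii)] There is an MLP of width $n+2$ for which $\bar\mu>(1-\eps)\mu$ everywhere. In particular $\bar\mu>0$, and
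\[
\int_M|\bar\mu-\mu|\le2\eps,\qquad \mathrm{KL}(\mu\,\|\,\bar\mu)\le-\log(1-\eps).
\]
\end{enumerate}
\end{theorem}

The lower bounds hold for every diffeomorphism type, including the sphere.

\begin{theorem}[Obstructions]\label{t:lower}
Consider a smooth closed connected $n$-manifold. For each statement below, it has an embedding $M\subset\R^{2n+1}$ with the following property. For every continuous source $\nu>0$ there are a continuous probability density $\mu>0$ and a constant $c>0$ for which the statement holds, with any $C^1$ activation.
\begin{enumerate}
\item[(i)] Every MLP whose first hidden layer has at most $4n/3$ neurons satisfies $\max_M|\bar\mu-\mu|\ge c$.
\item[(ii)] Every MLP whose first hidden layer has at most $n$ neurons satisfies $\int_M|\bar\mu-\mu|\ge c$.
\item[(iii)] If $n=1$ and the activation is injective, every MLP of width $2$ satisfies $\int_M|\bar\mu-\mu|\ge c$.
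\end{enumerate}
\end{theorem}

Call a width \emph{universal in dimension $n$} if MFs of that width approximate every positive continuous target uniformly, from every source, on every closed connected $n$-dimensional submanifold of every $\R^d$. The two theorems give:

\begin{corollary}
For $n\ge3$ and every smooth non-affine activation, the least universal width in dimension $n$ is
\[
\lfloor4n/3\rfloor+1.
\]
For $n=2$ it is $3$ or $4$. For $n=1$ it is $3$ if the activation is also injective, as Softplus is.
\end{corollary}

\section{Related Work}\label{s:related}

Earlier results concern either \emph{flows} or \emph{narrow networks}. For MF, the closest result is the universality theorem of Rozen et al.\ (2021), which rests on Hornik et al.\ (1990). Ishikawa et al.\ (2022) prove universality of invertible networks, Marzouk et al.\ (2025) bound the size of neural ODEs that approximate densities, and Rehman and Friesecke (2026) approximate Moser's transport map by coupling flows. We know of no earlier determination of the width required by MF.

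For uniform approximation of maps $\R^{d_x}\to\R^{d_y}$, width $d_x+d_y$ suffices for ReLU (Hanin and Sellke, 2017) and for Softplus (Yang et al., 2025), and $d_x+d_y+2$ suffices for general activations (Kidger and Lyons, 2020). Hwang (2025a) identified narrow networks with diffeomorphisms and obtained $\max\{2d_x+1,d_y\}$ up to an additive constant. Hwang (2025b) treats the approximation of continuously differentiable functions. Chu and Weinkove (2026) relate minimal width to immersions of projective spaces, and Ismailov (2026) bounds width on non-Euclidean spaces through topological dimension. These works approximate a prescribed map, whereas MF prescribes only a divergence.

Several of our tools are borrowed. The reduction to diffeomorphisms follows Hwang, and we claim no novelty for Lemma \ref{l:net}. Its proof uses Lie brackets in the manner of Anders\'en and Lempert (1992) and Cuchiero et al.\ (2020). Rapid alternation is the basic device of convex integration (Gromov, 1986). The structure of generic projections is due to Mather (1973). Pairing a positive semidefinite tensor with the Hessian of an optimal transport potential, as we do for Proposition \ref{p:sign}, appears in Serre (2018). Yang et al.\ use the Poincar\'e--Miranda theorem for width lower bounds, as we do for curves.

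\section{Discussion and limitations}

The width that MF needs is governed by the intrinsic dimension of the manifold, and it depends on how the error is measured. In the worst case it is $4n/3+O(1)$ for uniform approximation, and $n+O(1)$ for total variation and, by Pinsker's inequality, for KL divergence.

Two gaps of one neuron remain. We do not know whether width $3$ is universal on all surfaces, or whether width $n+1$ suffices in total variation when $n\ge2$. Our proof of Proposition \ref{p:extend} uses two normal directions, so it answers neither question. The lower bounds use embeddings with flat pieces, and particular embeddings can need less width, as the round sphere shows. Finally, we give no bounds on depth or on the size of the weights, and we make no claim about training.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anders\'en, E. and Lempert, L. (1992). On the group of holomorphic automorphisms of $\mathbb C^n$. \emph{Invent. Math.} 110.

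Boardman, J. M. (1967). Singularities of differentiable maps. \emph{Publ. Math. IH\'ES} 33.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44.

Chen, R. T. Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D. (2018). Neural ordinary differential equations. arXiv:1806.07366.

Chu, B. and Weinkove, B. (2026). The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.

Cuchiero, C., Larsson, M., and Teichmann, J. (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.} 2.

Dacorogna, B. and Moser, J. (1990). On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e C} 7.

Golubitsky, M. and Guillemin, V. (1973). \emph{Stable Mappings and Their Singularities}. Springer.

Gromov, M. (1986). \emph{Partial Differential Relations}. Springer.

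Hanin, B. and Sellke, M. (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

Hornik, K., Stinchcombe, M., and White, H. (1990). Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. \emph{Neural Networks} 3.

Hwang, G. (2025a). Minimum width for deep, narrow MLP: A diffeomorphism approach. \emph{NeurIPS} 38. arXiv:2308.15873.

Hwang, G. (2025b). Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. \emph{NeurIPS} 38.

Ichiki, S. (2018). Generic linear perturbations. \emph{Proc. Amer. Math. Soc.} 146.

Ishikawa, I., Teshima, T., Tojo, K., Oono, K., Ikeda, M., and Sugiyama, M. (2022). Universal approximation property of invertible neural networks. arXiv:2204.07415.

Ismailov, V. (2026). Universality of shallow and deep neural networks on non-Euclidean spaces. arXiv:2602.23381.

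Kidger, P. and Lyons, T. (2020). Universal approximation with deep narrow networks. \emph{COLT}.

Marzouk, Y., Ren, Z., and Zech, J. (2025). Distribution learning via neural differential equations: minimal energy regularization and approximation theory. arXiv:2502.03795.

Mather, J. N. (1971). Stability of $C^\infty$ mappings VI: The nice dimensions. \emph{Lecture Notes in Math.} 192.

Mather, J. N. (1973). Generic projections. \emph{Ann. of Math.} 98.

Mathieu, E. and Nickel, M. (2020). Riemannian continuous normalizing flows. arXiv:2006.10605.

McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128.

Milnor, J. and Stasheff, J. (1974). \emph{Characteristic Classes}. Princeton University Press.

Morin, B. (1965). Formes canoniques des singularit\'es d'une application diff\'erentiable. \emph{C. R. Acad. Sci. Paris} 260.

Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120.

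Rehman, Z. U. and Friesecke, G. (2026). Sampling Boltzmann distributions via normalizing flow approximation of transport maps. arXiv:2603.14258.

Rozen, N., Grover, A., Nickel, M., and Lipman, Y. (2021). Moser Flow: Divergence-based generative modeling on manifolds. \emph{NeurIPS} 34. arXiv:2108.08052.

Serre, D. (2018). Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e C} 35.

Yang, X.-S., Zhou, Q., and Zhou, X. (2025). Minimum width of deep narrow networks for universal approximation. arXiv:2511.06837.

\endgroup

\appendix
\section*{\Large Supplementary Material}

\section{Proof of Lemma \ref{l:net}}

Let $\mathcal C$ be the class of smooth maps from open subsets of $\R^m$ to $\R^m$ that are $C^1$-limits of width-$m$ MLPs on each compact subset of their domain. This class is closed under composition.

Since $\sigma$ is not affine, there is $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$. In $C^1$ on bounded sets,
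\[
\sigma_h(t):=\frac{\sigma(t_0+ht)-\sigma(t_0)}{h\sigma'(t_0)}=t+cht^2+O(h^2),\qquad c\ne0.
\]
In particular $\mathcal C$ contains all affine maps.

Let $Y$ be a smooth vector field. Suppose that $F_h\in\mathcal C$ and $F_h=\mathrm{id}+hY+o(h)$ in $C^1$ on compact sets as $h\downarrow0$. Then $(y,J)\mapsto(F_h(y),DF_h(y)J)$ is a consistent one-step scheme for the ODE of $Y$ together with its variational equation. Hence the $k$-th iterate of $F_{t/k}$ converges to the time-$t$ map of $Y$, in $C^1$ on compact subsets of its domain. So that map is in $\mathcal C$.

Let $\mathfrak g$ be the set of smooth vector fields on $\R^m$ whose time-$t$ maps are in $\mathcal C$ for all $t\in\R$. Applying the last paragraph to products and commutators of flows shows that $\mathfrak g$ is a Lie algebra. It contains the affine fields, is invariant under linear changes of coordinates, and is closed under locally $C^1$ convergence of smooth fields. The maps $(\sigma_{\pm h}(y_1),\sigma_{h^2}(y_2),\dots,\sigma_{h^2}(y_m))$ show that $y_1^2\partial_1\in\mathfrak g$.

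From $[y_1^2\partial_1,y_1^k\partial_2]=ky_1^{k+1}\partial_2$ we obtain $y_1^k\partial_2\in\mathfrak g$ for all $k$. Powers of linear forms span the polynomials. So $p\,\partial_j\in\mathfrak g$ for every polynomial $p$ that does not involve $y_j$, and then also $p\,y_j\partial_j=\frac12[p\,\partial_j,y_j^2\partial_j]\in\mathfrak g$. Choose $i\ne j$ and a polynomial $r$ not involving $y_j$ with $\partial_ir=p$. For $k\ge2$,
\[
p\,y_j^k\partial_j=k\,[y_j^{k-1}\partial_i,\ r\,y_j\partial_j]-(k-1)\,[y_j^k\partial_i,\ r\,\partial_j].
\]
Thus $\mathfrak g$ contains all polynomial fields, and hence all smooth fields.

Let $G$ be a diffeomorphism. After composing with an affine map we may assume $G(0)=0$ and $DG(0)=I$. Then $G_s(y)=G(sy)/s$ is a smooth isotopy from the identity to $G$. Freezing its velocity field on short time intervals approximates $G$, in $C^1$ on compact sets, by compositions of autonomous flows. Therefore $G\in\mathcal C$. \qed

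\section{Solving the equation on thin sets}\label{a:thin}

In Sections \ref{a:thin} and \ref{a:extend} we assume $n\ge2$ and $q=m-n\ge2$.

\subsection{Shears}

Let $Z\subset M$ be compact and $y\in a(Z)$. We say that $Z$ is \emph{adjustable at $y$} if there are
\begin{itemize}
\item an open set $U\ni y$, and a submanifold $V$ of dimension at most $n-2$ that is closed in $U$ and contains $a(Z)\cap U$;
\item smooth maps $x_1,\dots,x_r:V\to M$, with $r\le3$, such that each point of $Z$ lying over $y'\in V$ is one of the points $x_i(y')$;
\item a vector $\xi\perp T_yV$ such that $S_{x_1(y)}\xi,\dots,S_{x_r(y)}\xi$ are linearly independent.
\end{itemize}

\begin{lemma}\label{l:shear}
Let $Z'\subset Z\subset M$ be compact, with $Z$ adjustable at every point of $a(Z\setminus Z')$. Let $f$ be smooth, and let $g=G\circ a\in\cG$ satisfy $|Lg-f|<\eps$ on $Z'$.
\begin{enumerate}
\item[(a)] There is $g'=G'\circ a\in\cG$ with $|Lg'-f|<\eps$ on $Z$.
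\item[(b)] Let $\ell\in\R^m\setminus\{0\}$. Suppose that at each of these points $y$ we can take $r=1$, $S_{x_1(y)}\xi\notin\R\ell$ and $\xi\notin\R\nabla\ip{\ell,G}(y)$. Then we can also require $\ip{\ell,G'}=\ip{\ell,G}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth $\chi:M\to[0,1]$ that vanishes near $Z'$ and equals $1$ where $|Lg-f|\ge\eps$. Put $e=\chi(f-Lg)$, so that $|Lg+e-f|<\eps$ on $M$.

Cover the compact set $a(Z\cap\operatorname{supp}e)$ by finitely many sets $U$ as in the definition. Take them so small that each carries a smooth function $\rho$, vanishing on $V$, for which $\xi=\nabla\rho$ has the required properties at all points of $V$. Take functions $\eta\in C_c^\infty(U)$, one for each $U$, whose sum is $1$ on the compact set. It suffices to treat one pair $(U,\eta)$ and to show that, starting from any $G$, we can change $Lg$ on $Z$ by a function arbitrarily close to $(\eta\circ a)e$. In case (b) we keep $\ip{\ell,G}$ fixed, so the hypotheses remain valid for the next pair.

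For $y\in V$ let $F_y$ be the span of the vectors $S_{x_i(y)}\xi(y)$, together with $\ell$ in case (b). These spaces form a bundle of rank at most $3$. Put $\zeta=(DG)^{-T}\xi$. This vector is nonzero, and in case (b) it is not a multiple of $\ell$.

Replacing $G$ by $H^{-T}G$, for an invertible matrix $H$, replaces $\zeta$ by $H\zeta$. In case (b) we allow only matrices with $H\ell=\ell$; these preserve $\ip{\ell,G}$. In both cases $H\mapsto H\zeta(y)$ is a submersion to $\R^m$. Since $\dim V\le n-2<m-3$, parametric transversality gives $H\zeta(y)\notin F_y$ for all $y\in V$, for almost every allowed $H$. Taking $H$ near the identity changes $Lg$ arbitrarily little. So we may assume $\zeta(y)\notin F_y$ on $V$.

The linear equations
\[
\ip{b,S_{x_i}\xi}=\eta\cdot(e\circ x_i)\quad(1\le i\le r),\qquad \ip{b,\zeta}=0,
\]
together with $\ip{b,\ell}=0$ in case (b), now have independent left sides. Their solution $b$ of least norm is smooth and compactly supported on $V$. Extend it to $b\in C_c^\infty(U,\R^m)$, with values in $\ell^\perp$ in case (b).

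Let $c=(DG)^{-1}b$, and let $\Psi$ be the time-one map of the field $\rho c$. On $V$ this field vanishes and has derivative $c\xi^T$. The square of this matrix is zero, because $\ip{c,\xi}=\ip{b,\zeta}=0$. So $\Psi$ fixes $V$, and $D\Psi=I+c\xi^T$ there. The diffeomorphism $G'=G\circ\Psi$ equals $G$ outside a compact subset of $U$, and
\[
G'=G,\qquad DG'=DG+b\xi^T\qquad\text{on }V.
\]
By \eqref{e:L}, $Lg'-Lg=(\eta\circ a)e$ on $Z$. In case (b) the field $\rho c$ annihilates $\ip{\ell,G}$, so this function is unchanged.
\end{proof}

\subsection{Proof of Proposition \ref{p:cross}}

If $d\le m$, almost every $A$ is injective and $K$ is empty. So assume $d>m$. The hypothesis $m>4n/3$ reads $n<3q$.

\paragraph{Generic projections.} We use the following published results. A pair $(n,m)$ with $m\ge n$ and $n<6q+8$ lies in the nice dimensions (Mather, 1971). In the nice dimensions, almost every linear map $\R^d\to\R^m$ restricts to a stable map of the compact manifold $M$ (Mather, 1973; see also statement (M5) in Ichiki, 2018). A stable map is transverse to the Thom--Boardman strata and satisfies the normal crossing condition (Golubitsky and Guillemin, 1973, Chapter VI, \S5). This condition says that for distinct points with the same image, the orthogonal complements of the images of the tangent spaces of their strata form a direct sum.

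Recall that $\Sigma^{i,j}$ is the subset of $\Sigma^i$ where the differential of $a|_{\Sigma^i}$ has a $j$-dimensional kernel, and similarly for longer symbols. Boardman's (1967) formula gives the codimensions
\[
\begin{array}{ccc|cccc}
\Sigma^{1,0}&\Sigma^{1,1}&\Sigma^2&\Sigma^{1,1,1}&\Sigma^{2,1}&\Sigma^{2,2}&\Sigma^3\\\hline
q+1&2q+2&2q+4&3q+3&4q+7&5q+10&3q+9
\end{array}
\]
The last four strata are empty, as are all $\Sigma^j$ with $j>3$. So $\Sigma=\Sigma^{1,0}\sqcup\Sigma^{1,1}\sqcup\Sigma^2$, and $a$ immerses each of these three strata. The sets $\Sigma^2$ and $\Sigma^2\cup\Sigma^{1,1}$ are closed.

Near a point of $\Sigma^{1,0}$, the map $a$ has the Whitney umbrella form
\[
(u_1,\dots,u_{n-1},t)\mapsto(u_1,\dots,u_{n-1},t^2,u_1t,\dots,u_qt)
\]
in suitable coordinates (Morin, 1965). In this chart no singular point shares its image with another point.

For $\Sigma^0,\Sigma^{1,0},\Sigma^{1,1},\Sigma^2$, the orthogonal complements in the normal crossing condition have dimensions $q$, $2q+1$, $3q+2$, $3q+4$. Over one fiber these dimensions sum to at most $m<4q$. Hence a fiber with more than one point consists of two regular points, of three regular points, or of one point of $\Sigma^{1,0}$ and one regular point.

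\paragraph{The induction.} Let $K_3$ be the union of the three-point fibers, and let $\widehat\Sigma=a^{-1}(a(\Sigma))$. Consider the chain
\[
\emptyset\ \subset\ \Sigma^2\ \subset\ \Sigma^2\cup\Sigma^{1,1}\ \subset\ \widehat\Sigma\ \subset\ \widehat\Sigma\cup K_3\ \subset\ K.
\]
These sets are compact. For $\widehat\Sigma\cup K_3$, this holds because two points of a fiber can merge only at a singular point. We start from $g=a$ and apply Lemma \ref{l:shear}(a) to each consecutive pair $Z'\subset Z$. It remains to check adjustability at $y\in a(Z\setminus Z')$.

Let $x_1,\dots,x_r$ be the fiber of $y$, with the singular point first if there is one. If $x_1$ is singular, let $V$ be the local image of its stratum. Otherwise let $V$ be the local intersection of the $r$ sheets. In both cases $\dim V\le n-q$, and $V$ contains $a(Z)$ near $y$. As the maps $V\to M$, take smooth local left inverses of $a$ restricted to the strata of the $x_i$. They account for all points of $Z$ over $V$; near $\Sigma^{1,0}$ this follows from the umbrella form.

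Write $S_i=S_{x_i}$, $N_i=\ker S_i$ and $N=(T_yV)^\perp$. We must find $\xi\in N$ for which the vectors $S_i\xi$ are independent.

\paragraph{One point.} Here $\dim V<\operatorname{rank}S_1$ by the table. So $N\not\subset N_1$, and any $\xi\in N\setminus N_1$ works.

\paragraph{Two points.} For both kinds of two-point fiber we have $0\ne N_1\subset N$, $N_1\cap N_2=0$, and $\dim S_1N=q\ge2$. Take a nonzero $\xi_1\in N_1$, so that $S_2\xi_1\neq0$. Take $\eta\in N$ with $S_1\eta\notin\R S_2\xi_1$. Then $\xi=\xi_1+t\eta$ works for small $t\ne0$.

\paragraph{Three points.} Here $N=N_1\oplus N_2\oplus N_3$. Choose nonzero $\xi_j\in N_j$, and note that $S_i\xi_j\ne0$ for $i\ne j$.

Suppose first that for some $j$ the two vectors $S_i\xi_j$, $i\ne j$, are independent. Since $\dim S_jN=2q>2$, there is $\eta\in N$ with $S_j\eta$ outside their span. Then $\xi=\xi_j+t\eta$ works for small $t\ne0$.

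Otherwise these two vectors are parallel for every $j$. The range of $S_i$ is orthogonal to $N_i$, so both vectors are orthogonal to $\xi_k$ for each $k\ne j$. With $\xi=\xi_1+\xi_2+\xi_3$ it follows that
\[
c_{ij}:=\ip{S_i\xi,\xi_j}=\ip{S_i\xi_j,\xi_j}.
\]
This number is zero for $i=j$ and positive for $i\ne j$. Therefore
\[
\det(c_{ij})=c_{12}c_{23}c_{31}+c_{13}c_{21}c_{32}>0,
\]
and the vectors $S_i\xi$ are independent. \qed

\subsection{Proof of Proposition \ref{p:sign}}

We begin with a fact about convex functions. \emph{If $E\subset\R^r$ is a compact null set and $\delta,C>0$, there is a smooth convex $\psi$ on $\R^r$ with $|\nabla\psi|\le\delta$ everywhere and $\Delta\psi>C$ on $E$.}

Let $O\supset E$ be bounded and open, and let $B_\delta$ be the ball of radius $\delta$ about the origin. By Brenier (1991), there is a convex function $\psi_0$ whose gradient carries the uniform probability measure on $O$ to that on $B_\delta$. It can be taken $\delta$-Lipschitz on $\R^r$. Its Alexandrov Hessian satisfies $\det D^2\psi_0=|B_\delta|/|O|$ almost everywhere on $O$ (McCann, 1997, Theorem 4.4). The distributional Laplacian of a convex function dominates the trace of this Hessian. By the inequality of arithmetic and geometric means, $\Delta\psi_0\ge r(|B_\delta|/|O|)^{1/r}$ on $O$ in the sense of distributions. Take $|O|$ small and mollify.

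The set $K\cap\Sigma^j$ is locally compact. If it is nonempty, its Hausdorff dimension is less than $n-j$, which is the rank of $da$ on it. So $K$ is a countable union of compact sets $K_i$, $i\ge1$, each with a coordinate projection $\pi_i:\R^m\to\R^{r_i}$, $r_i\ge1$, such that $\pi_i\circ a$ is a submersion at the points of $K_i$ and $\pi_i(a(K_i))$ is null. In particular $\pi_iS_x\pi_i^T\ge c_iI$ on $K_i$ for some $c_i>0$.

Let $C=1+\max_M|\Delta a|(|a|+1)$. Choose smooth convex $\psi_i$ with $|\nabla\psi_i|\le2^{-i}$ and $c_i\Delta\psi_i>C$ on $\pi_i(a(K_i))$. The function $\tr(S_xD^2(\psi_i\circ\pi_i)(a(x)))$ is nonnegative on $M$, and it exceeds $C$ on a neighborhood of $K_i$. Finitely many of these neighborhoods cover $K$. Let $\psi$ be the sum of the corresponding functions $\psi_i\circ\pi_i$.

The map $G(y)=y+\nabla\psi(y)$ is strongly monotone, hence a diffeomorphism, and $|G(y)|\le|y|+1$. By \eqref{e:L}, $L(G\circ a)>0$ on $K$. \qed

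\section{Proof of Proposition \ref{p:extend}}\label{a:extend}

\subsection{Choosing a time function}

The map $g$ is an embedding on $M\setminus K$. By parametric transversality, we can choose $\ell\neq0$ with two properties. First, $\tau=\ip{\ell,g}$ is a Morse function on $M\setminus K$, so its critical set $Z_1$ there is discrete. Second,
\[
Z_2=\{x\in M\setminus K:\ \ell\in da(T_xM)\}
\]
is a submanifold of codimension $q$. The sets $K\subset K\cup Z_1\subset Z:=K\cup Z_1\cup Z_2$ are compact.

Lemma \ref{l:shear}(b) applies to both inclusions, with $V$ a point or a piece of $a(Z_2)$. Indeed, $(T_yV)^\perp$ contains $\ker S_x$, so its image under $S_x$ has dimension $n-\dim V\ge2$. The two conditions on $\xi$ therefore exclude only two proper subspaces of $(T_yV)^\perp$. So we may assume that $|Lg-f|<\eps$ on $Z$, with $\tau$ unchanged.

Since $Z$ is closed and $\mathcal H^{n-1}(Z)=0$, the open set $\Omega=M\setminus Z$ is connected and has full measure. For $x\in\Omega$ we have $d\tau_x\ne0$. Also $\Pi_x:\ell^\perp\to T_xM$ is onto, because a nonzero tangent vector orthogonal to its range would be sent by $da$ to a nonzero multiple of $\ell$. Hence
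\[
E_x=\{b\in\ell^\perp:\ d\tau(\Pi_xb)=0\},\qquad x\in\Omega,
\]
is a smooth family of hyperplanes in $\ell^\perp$. They have dimension $m-2\ge n$.

Let $\cG_\tau=\{g\in\cG:\ip{\ell,g}=\tau\}$. Call $e\in C^\infty(M)$ \emph{reachable} if for \emph{every} $g\in\cG_\tau$, the function $Lg+e$ is a uniform limit of functions $Lg'$ with $g'\in\cG_\tau$. Finite sums of reachable functions are reachable. We will show that every $e\in C_c^\infty(\Omega)$ with integral zero is reachable.

A \emph{box} is a chart $I\times Q\subset\Omega$ with coordinates $(t,z)$, where $t=\tau$, $I$ is an open interval, and $Q\subset\R^{n-1}$ is an open cube. Boxes cover $\Omega$.

\subsection{Displacements of arbitrary size}

Fix $g\in\cG_\tau$. Call $w\in C_c^\infty(\Omega,\ell^\perp)$ \emph{safe} for $g$ if, for all $s\in\R$, the map $g_s=g+sw$ is an immersion on $\Omega$ and satisfies $g_s(x)\ne g_s(x')$ for all $x\in\Omega$ and $x'\in M\setminus\{x\}$.

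In that case $(s,x)\mapsto(s,g_s(x))$ embeds $\R\times\Omega$ properly in $\R\times(\R^m\setminus g(Z))$. So the velocity $w$ extends to a time-dependent, $\ell^\perp$-valued vector field on $\R^m$ that vanishes on $g(Z)$ and has compact support for bounded $s$. Its flow is a smooth family of compactly supported diffeomorphisms with
\begin{equation}\label{e:isotopy}
\Psi_0=\mathrm{id},\qquad \ip{\ell,\Psi_s(y)}=\ip{\ell,y},\qquad \Psi_s\circ g=g+sw.
\end{equation}
In particular $g+w\in\cG_\tau$.

Call $b\in\ell^\perp$ \emph{free} at $x\in\Omega$ if
\[
b\notin dg(T_xM)\qquad\text{and}\qquad g(x')-g(x)\notin\R b\ \text{ for all }x'\in M\setminus\{x\}.
\]
This is an open condition on $(x,b)$. Indeed, $M$ is compact and $x\notin K$, so the directions of secants issuing from points tending to $x$ accumulate only at secant or tangent directions at $x$.

A vector of $\ell^\perp$ that is not free at $x$ lies in the $(n-1)$-dimensional space $dg(T_xM)\cap\ell^\perp$, or is a multiple of $g(x')-g(x)$ with $\tau(x')=\tau(x)$. The level sets of $\tau$ have Hausdorff dimension at most $n-1$. So these vectors form a set of dimension at most $n<m-1$, and almost every $b\in\ell^\perp$ is free at $x$. We also need free vectors in the hyperplane $E_x$.

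\begin{lemma}\label{l:free}
Every $g\in\cG_\tau$ is a $C^1$-limit of elements of $\cG_\tau$ for which, at every $x\in\Omega$, almost every vector of $E_x$ is free.
\end{lemma}

\begin{proof}
Cover $\Omega$ by countably many boxes, and let $k=m+n$. For a polynomial map $p:\R^m\to\ell^\perp$ of degree at most $k$, put $g_p=g+p\circ g$. If $p$ is small, then $g_p\in\cG_\tau$, as one sees by cutting $p$ off outside a ball containing $g(M)$.

In a box, consider the $(m-1)\times k$ matrix with columns $\partial_{z_1}^jg_p(x)\in\ell^\perp$, for $1\le j\le k$. Since $\partial_{z_1}g\ne0$, this matrix is a surjective affine function of $p$ for each $x$. The matrices of rank less than $m-1$ form finitely many manifolds of codimension at least $k-m+2>n$. So for almost every $p$ the columns span $\ell^\perp$ at every point of every box.

Fix a small $p$ with this property, a nonzero $\omega\in\ell^\perp$, and $c\in\R$. The function $\ip{\omega,g_p}-c$ has only zeros of finite order on each $z_1$-line, and these are isolated. By Fubini's theorem and $\mathcal H^{n-1}(Z)=0$, the set $\{\tau=t,\ \ip{\omega,g_p}=c\}\subset M$ is $\mathcal H^{n-1}$-null for every $t$.

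Given $x\in\Omega$, take $\omega$ normal to $E_x$. The points $x'$ with $g_p(x')-g_p(x)\in E_x$ then form an $\mathcal H^{n-1}$-null set. So the multiples of these secants form an $\mathcal H^n$-null set. The tangent vectors in $E_x$ are also $\mathcal H^n$-null. Since $\dim E_x\ge n$, the lemma follows.
\end{proof}

\subsection{Transport along level sets}

\begin{lemma}\label{l:along}
If $u$ is a smooth vector field with compact support in $\Omega$ and $d\tau(u)=0$, then $\dv u$ is reachable.
\end{lemma}

\begin{proof}
Let $g\in\cG_\tau$. We may assume that it has the property in Lemma \ref{l:free}. Write $u=\Pi w$ with $w\in C_c^\infty(\Omega,\ell^\perp)$. Then $w$ is a section of $E$, and $Lw=\dv u$.

\emph{Splitting $w$ into safe pieces.} Fix $x_0\in\Omega$ and a vector $b_0\in E_{x_0}$ that is free at $x_0$. The space $(dg(T_{x_0}M)\cap\ell^\perp)+\R b_0$ has dimension $n<m-1$. So we can choose $c\in\ell^\perp$ outside this space and outside $E_{x_0}$. Then $\spn(b_0,c)\cap dg(T_{x_0}M)=0$.

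Near $x_0$ there is a unique smooth function $\alpha$ with $b(x):=b_0+\alpha(x)c\in E_x$, and $\alpha(x_0)=0$. On a small neighborhood $W$ of $x_0$, the vector $b(x)$ is free at $x$, and $g$ taken modulo $\spn(b_0,c)$ is an embedding. Then $\phi b$ is safe for every $\phi\in C_c^\infty(W)$. The second property shows that $g+s\phi b$ is an injective immersion on $W$. The first shows that the image of $W$ avoids that of $M\setminus W$.

Apply this to each member of a basis of $E_{x_0}$ consisting of free vectors. The resulting sections form a frame of $E$ near $x_0$. A partition of unity now gives $w=w_1+\dots+w_k$, where each $w_j$ is a section of $E$ that is safe for $g$.

\emph{Alternating the pieces.} Let $\Psi_{j,s}$ be the diffeomorphisms \eqref{e:isotopy} for $w_j$. Choose smooth $1$-periodic functions $p_1,\dots,p_k$ with disjoint supports and mean $1$. Let $r_j$ be a periodic antiderivative of $1-p_j$. Define
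\[
\Psi^\theta=\Psi_{1,p_1(\theta)}\circ\dots\circ\Psi_{k,p_k(\theta)},\qquad\theta\in\R/\mathbb Z.
\]
At most one factor differs from the identity, so $\Psi^\theta\circ g=g+\sum_jp_j(\theta)w_j$.

Choose a smooth $\beta:\Omega\to\ell^\perp$ with $d\tau(\Pi\beta)=1$. Since $g$ embeds $\Omega$ properly in $\R^m\setminus g(Z)$, there are $c_j\in C_c^\infty(\R^m,\ell^\perp)$ such that $c_j\circ g=(Lw_j)\beta$ on $\Omega$ and $c_j\circ g=0$ on $Z$. Put
\[
\Xi_\lambda^\theta=\Psi^\theta+\frac1\lambda\sum_jr_j(\theta)c_j,\qquad \Xi_\lambda(y)=\Xi_\lambda^{\lambda\ip{\ell,y}}(y).
\]
The circle is compact and the perturbation has compact support. So for large $\lambda$, every $\Xi_\lambda^\theta$ is a diffeomorphism preserving $\ip{\ell,y}$. Hence $\Xi_\lambda$ restricts to a diffeomorphism of each hyperplane $\{\ip{\ell,y}=t\}$. It is therefore bijective, and its derivative is block triangular and invertible. Thus $g_\lambda=\Xi_\lambda\circ g\in\cG_\tau$, where
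\[
g_\lambda=g+\sum_jp_j(\lambda\tau)w_j+\frac1\lambda\sum_jr_j(\lambda\tau)(Lw_j)\beta.
\]
For a smooth scalar function $\phi$ and a smooth $h:M\to\R^m$ we have $L(\phi(\tau)h)=\phi(\tau)Lh+\phi'(\tau)\,d\tau(\Pi h)$. Since $d\tau(\Pi w_j)=0$, we obtain, uniformly on $M$,
\begin{align*}
Lg_\lambda&=Lg+\sum_jp_j(\lambda\tau)Lw_j+\sum_j\big(1-p_j(\lambda\tau)\big)Lw_j+O(1/\lambda)\\
&=Lg+\dv u+O(1/\lambda).\qedhere
\end{align*}
\end{proof}

\subsection{Transport across level sets}

\begin{lemma}\label{l:across}
Every $e\in C_c^\infty(\Omega)$ with integral zero is reachable.
\end{lemma}

\begin{proof}
We can write $e$ as a finite sum of functions with integral zero, each compactly supported in a box. To do so, use a partition of unity and move the masses of the pieces along chains of overlapping boxes, which exist because $\Omega$ is connected. So assume that $e$ is supported in one box $I\times Q$, with volume element $J\,dt\,dz$. The function
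\[
\Phi(t)=\int_{t'\le t}\int_Q eJ\,dz\,dt'
\]
is supported in a compact subinterval $I'$ of $I$. Given $g\in\cG_\tau$, we construct a safe displacement whose flux through the level $t$ is $\Phi(t)$.

At each point $x$ of the box, some vector of $\ell^\perp\setminus E_x$ is free. By openness and compactness there are a subdivision $t_0<\dots<t_k$ of $I'$, points $z^j\in Q$, and vectors $b_j\in\ell^\perp$, such that $b_j$ is free at $x$ and lies outside $E_x$ for all $x\in[t_{j-1},t_j]\times\{z^j\}$. Perturb the $z^j$ to make them distinct. Since $\dim\ell^\perp\ge3$, we can then perturb the $b_j$ so that, for each $j<k$, the vectors
\[
b_j,\qquad b_{j+1},\qquad g(t_j,z^{j+1})-g(t_j,z^j)
\]
are linearly independent.

Thicken these arcs slightly to disjoint open sets $W_j=I_j\times Q_j$ with three properties:
\begin{itemize}
\item only consecutive intervals $I_j$ overlap;
\item $b_j$ is free at $x$ and lies outside $E_x$ for all $x\in W_j$;
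\item $b_j$, $b_{j+1}$ and $g(x')-g(x)$ are independent whenever $x\in W_j$, $x'\in W_{j+1}$ and $\tau(x)=\tau(x')$.
\end{itemize}
Then every $w=\sum_j\phi_jb_j$ with $\phi_j\in C_c^\infty(W_j)$ is safe. Indeed, $g+sw$ is an immersion on $\Omega$ because $b_j\notin dg(T_xM)$ on $W_j$. Two points with the same image must have the same value of $\tau$. The first and third properties exclude their lying in different sets $W_j$. Freeness excludes the remaining cases in which one of them lies in some $W_j$, and outside these sets $g$ is unchanged.

The function $d\tau(\Pi b_j)J$ does not vanish on $W_j$. Using a partition of unity in $t$ and bump functions in $z$, we can therefore choose the $\phi_j$ so that
\[
\int_Qd\tau(\Pi w)\,J\,dz=\Phi(t)\qquad\text{for all }t\in I.
\]
Differentiating in $t$ and using the coordinate formula for the divergence gives $\int_Q(e-Lw)J\,dz=0$ for all $t$. The compactly supported Poincar\'e lemma on $Q$, with $t$ as a parameter, then gives
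\[
(e-Lw)J=\sum_i\partial_{z_i}(Ju^i),\qquad u^i\in C_c^\infty(I\times Q).
\]
So $e-Lw=\dv u$, where $u=\sum_iu^i\partial_{z_i}$ satisfies $d\tau(u)=0$. Apply Lemma \ref{l:along} at $g+w\in\cG_\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:extend}]
Return to the element $g\in\cG_\tau$ with $|Lg-f|<\eps$ on $Z$. The residual $h=f-Lg$ has integral zero. Choose $\chi\in C_c^\infty(\Omega,[0,1])$ with $\chi=1$ on $\{|h|\ge\eps\}$ and $\int\chi\ge\int(1-\chi)$. The number
\[
c=\frac{\int\chi h}{\int\chi}=-\frac{\int(1-\chi)h}{\int\chi}
\]
satisfies $|c|\le\eps$. The function $e=\chi(h-c)$ lies in $C_c^\infty(\Omega)$ and has integral zero. Moreover $|h-e|\le(1-\chi)|h|+\chi|c|\le\eps$. Lemma \ref{l:across} gives $g'\in\cG$ with $|Lg'-Lg-e|<\eps$, and hence $|Lg'-f|<2\eps$.
\end{proof}

\section{Proof of Theorem \ref{t:upper}}

\paragraph{Part (i) for $n\ge2$.} Replacing $\mu$ by $(1-\delta)\mu+\delta\nu$ with $\delta$ small, we may assume $\mu>0$. Then $\bar\mu>0$ follows from sufficiently close approximation. Approximate $\nu-\mu$ uniformly by a smooth $f$ with integral zero. Take $m=m_n$ and a generic $A$ for which Proposition \ref{p:cross} holds. Propositions \ref{p:cross} and \ref{p:extend} give $g\in\cG$ with $Lg$ arbitrarily close to $f$. Corollary \ref{c:reduce} finishes the proof.

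\paragraph{Part (ii) for $n\ge2$.} Take $m=n+2$ and a generic $A$. Multiplying the map of Proposition \ref{p:sign} by a large negative constant gives $g\in\cG$ with $\nu-Lg>\mu$ on a neighborhood $O$ of $K$. Put $\mu'=(1-\frac\eps2)\mu+\frac\eps2\nu$, which is strictly larger than $(1-\eps)\mu$.

Let $\chi:M\to[0,1]$ be continuous, equal to $1$ on $K$, and supported in a subset of $O$ of small measure. Define
\[
\tilde\mu=\chi(\nu-Lg)+c(1-\chi)\mu',
\]
where $c$ is chosen to make the integral one. Since $K$ is null, the measure of the support of $\chi$ can tend to zero, and then $c\to1$. So we can arrange that $\tilde\mu>(1-\eps)\mu$ on $M$.

Choose a smooth $f$ with integral zero and $|f-(\nu-\tilde\mu)|<\delta$. Then $|Lg-f|<\delta$ on $K$. Proposition \ref{p:extend} and Corollary \ref{c:reduce} give an MLP of width $n+2$ with $|\bar\mu-\tilde\mu|<4\delta$. For small $\delta$ this yields $\bar\mu>(1-\eps)\mu$. The KL bound follows at once, and $\int|\bar\mu-\mu|=2\int(\mu-\bar\mu)_+\le2\eps$.

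\paragraph{Curves.} For $n=1$ both widths equal $3$, and (ii) follows from (i) applied to $\mu'$. As above, it suffices to approximate $\nu-f$ for smooth $f$ with integral zero. Write $f=\dot\varphi$, where the dot is the derivative in arc length.

Choose $A\in\R^{2\times d}$ such that $a=A|_M$ is an immersion whose only multiple points are finitely many transverse double points. Almost every $A$ has this property, by Mather's theorem quoted above. After a rotation of $\R^2$, the coordinate $a_1$ is a Morse function with no critical point over a double point. Call the double points and the images of the critical points \emph{special}. Choose a linear form $\eta$ on $\R^2$ that separates the special points.

We seek $F=(F_1,F_2):\R^2\to\R^2$ with $\ip{F\circ a,\dot a}=\varphi$. At the image of a critical point this equation determines $F_2$. At a double point its two instances determine $F$. Choose a smooth $\psi:\R\to\R$ such that $F_2=\psi\circ\eta$ takes the required values at all special points. Then $(\varphi-\dot a_2\,F_2\circ a)/\dot a_1$ is smooth on $M$, because the zeros of $\dot a_1$ are simple. It takes equal values at the two preimages of each double point. Since the crossings are transverse, it equals $F_1\circ a$ for some smooth $F_1$ on $\R^2$.

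Each arrow in
\[
(y,0)\mapsto(y,F_1(y))\mapsto(\eta(y),0,F_1(y))\mapsto(\eta(y),F_2(y),F_1(y))
\]
is realized by an affine map or a shear diffeomorphism of $\R^3$. By Lemma \ref{l:net}, the map $x\mapsto A^TF(Ax)$ is a $C^1$-limit on $M$ of MLPs of width $3$. Its tangential part has divergence $\dot\varphi=f$. \qed

\section{Proof of Theorem \ref{t:lower}}

Let $d=2n+1$, and let $\pi_R$ denote orthogonal projection onto a subspace $R\subset\R^d$. If the first hidden layer of $v$ has at most $m$ neurons, where $m<d$, then $v=v\circ\pi_R$ for some $R$ of dimension $m$. So $Dv$ is constant on the fibers of $\pi_R$. If $M$ contains a flat $n$-disc parallel to a subspace $T$, then $\dv(Pv)=\tr(\pi_TDv)$ on the interior of that disc.

In each part we construct a finite \emph{configuration} of disjoint closed flat $n$-discs that obstructs every $R$ in a nonempty open subset of the Grassmannian. The Grassmannian is compact and homogeneous, so finitely many rotated copies of the configuration obstruct every $R$. Translate the copies so that they are disjoint. By the relative form of Whitney's embedding theorem, the given manifold has an embedding $M\subset\R^{2n+1}$ that contains all the discs. When $n=1$ we can also prescribe the direction in which $M$ traverses each segment.

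\paragraph{Part (i).} Let $m=\lfloor4n/3\rfloor$ and $q=m-n$, so that $0\le2q\le n-q$. Split $\R^{2n}\subset\R^d$ orthogonally as $U_1\oplus U_2\oplus U_3\oplus U_4$, with dimensions $q,\ n-q,\ q,\ n-q$. With indices modulo $4$, the $n$-planes $T_i=U_i\oplus U_{i+1}$ satisfy
\begin{equation}\label{e:relation}
\pi_{T_1}+\pi_{T_3}=\pi_{T_2}+\pi_{T_4}.
\end{equation}
Choose a linear map $\kappa:\R^{2n}\to\R^{n-q}$ that is injective on each $U_i$ and satisfies $\kappa U_1\cap\kappa U_3=0$. This is possible because $2q\le n-q$. The kernel $R_0$ of $\kappa$ has dimension $m$.

We claim that the linear map
\[
T_1\times T_2\times T_3\times T_4\to R^3,\qquad(t_i)_{i\le4}\mapsto\big(\pi_R(t_i-t_4)\big)_{i\le3},
\]
is onto for $R=R_0$. Let $(\xi_1,\xi_2,\xi_3)\in R_0^3$ be orthogonal to its range, and put $\xi_4=-\xi_1-\xi_2-\xi_3$. Then $\xi_i\perp T_i$, so $\xi_i\in U_{i+2}\oplus U_{i+3}$. Since the $\xi_i$ sum to zero, there are $u_i\in U_i$ with $\xi_i=u_{i+2}-u_{i+3}$. As $\kappa\xi_i=0$, the four vectors $\kappa u_i$ are equal. Their common value lies in $\kappa U_1\cap\kappa U_3=0$. So all $u_i$ vanish, which proves the claim.

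Choose distinct points $p_1,\dots,p_4\in R_0^\perp$, and disjoint discs $D_i\subset p_i+T_i$ centered at them. For $R$ near $R_0$ the map above is still onto, with a bounded right inverse, and the vectors $\pi_Rp_i$ are small. Hence there are interior points $x_i\in D_i$ with a common image under $\pi_R$. If $v=v\circ\pi_R$, then \eqref{e:relation} gives
\[
\sum_{i=1}^4(-1)^i\dv(Pv)(x_i)=0.
\]
Take a smooth $f$ with integral zero that equals $1$ on the first disc of every copy and $0$ on all the other discs. For small $\delta>0$, the function $\mu=\nu-\delta f$ is a positive probability density. Since $\bar\mu-\mu=\delta f-\dv(Pv)$, the alternating sum of $\bar\mu-\mu$ over the four points has absolute value $\delta$. Hence $\max_M|\bar\mu-\mu|\ge\delta/4$.

\paragraph{Part (ii).} Let $m=n$. Take a disc $D_1$ in an $n$-dimensional subspace $R_0$, and let $D_2=D_1+p$ with $0\ne p\perp R_0$. For $R$ near $R_0$ there is a vector $p_R\in(p+R_0)\cap R^\perp$ near $p$. Translation by $p_R$ maps the concentric disc $D'\subset D_1$ of half the radius into the interior of $D_2$, and it preserves $\dv(Pv)$. With $\mu$ chosen as in part (i), we get $\int_M|\bar\mu-\mu|\ge\delta\operatorname{vol}(D')$.

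\paragraph{Part (iii).} Let $m=2$, and let $e_1,e_2$ be an orthonormal basis of a plane $R_0\subset\R^3$. Take six disjoint segments: $X_1,X_2,X_3$ directed along $e_1$, and $Y_1,Y_2,Y_3$ directed along $e_2$. Arrange that their projections to $R_0$ form a $3\times3$ grid with interior crossings, with each family listed in order. The same then holds for the projections to all planes $R$ near $R_0$.

Choose a smooth $\varphi$ on $M$ that, in every copy, equals $1,3,2$ on $X_1,X_2,X_3$ and $1,2,3$ on $Y_1,Y_2,Y_3$. Let $\mu=\nu-\delta\dot\varphi$, with $\delta>0$ so small that $\mu>0$.

Suppose that an MLP of width $2$ has $\int|\bar\mu-\mu|<\delta/4$. Pad its layers and perturb its weights so that all weight matrices have rank $2$ and the inequality still holds. Then $v(x)=B\,G(\pi_Rx)+c$, where $R$ is a plane and $G:R\to\R^2$ is continuous and injective. Take a copy of the configuration that projects to a grid in $R$. After a further perturbation of $B$, the vectors $B^Te_1$ and $B^Te_2$ are independent.

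Let $\mathbf t$ be the unit tangent of $M$. The derivative of $\delta\varphi-\ip{v,\mathbf t}$ is $\bar\mu-\mu$. So there is a constant $C$ with $|\ip{v,\mathbf t}-C-\delta\varphi|<\delta/4$ on $M$. The map
\[
F=\delta^{-1}\big(\ip{v,e_1}-C,\ \ip{v,e_2}-C\big):R\to\R^2
\]
is injective. Let $\alpha$ be the part of $\pi_RY_2$ between $\pi_RX_1$ and $\pi_RX_2$. Let $\beta$ be the part of $\pi_RX_3$ between $\pi_RY_1$ and $\pi_RY_3$. These two arcs are disjoint.

Along $\alpha$ we have $|F_2-2|<1/4$, while $F_1$ goes from below $5/4$ to above $11/4$. Along $\beta$ the same holds with $F_1$ and $F_2$ exchanged. So each component of $F(\alpha(s))-F(\beta(s'))$ takes opposite signs on one pair of opposite sides of the parameter square. By the Poincar\'e--Miranda theorem this map has a zero, which contradicts the injectivity of $F$. \qed

\end{document}
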